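# Privacy-Utility Trade-offs Under Multi-Level Point-Wise Leakage at All Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**—An agent observes useful data $Y$, correlated with hidden private data $X$, and releases one of $K$ letters. Letter $u$ has its own $\chi^2$-leakage budget $\epsilon_u^2$, and the agent maximizes $I(U;Y)$. This problem has been solved for invertible leakage matrices in the limit of vanishing budgets. We treat all leakage matrices and all budgets.

First, a convex program determines the optimal utility $g$ within $\log(1+\epsilon^{-2})+\log\log K+O(1)$ nats, where $\epsilon$ is the smallest $\epsilon_u$, and we construct a mechanism with this guarantee. Second, we find the exact computational price of unequal budgets. For fixed $\epsilon$, the best additive accuracy attainable in polynomial time is $(1+o(1))\log\log K/(1+\epsilon^2)$, unless $\mathrm P=\mathrm{NP}$. Third, we give a closed form for the utility guaranteed by the singular values of the leakage matrix and the min-entropy of $Y$. It is tight within both a universal factor and a universal additive constant, for every spectrum and every budget sequence.

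**Index Terms**—multi-level leakage, point-wise measures, iterated rounding, hardness of approximation, singular values.

## I. Introduction

An agent holds useful data $Y$ and wishes to inform a user through disclosed data $U$. The useful data is correlated with private data $X$, which the agent cannot observe. In the multi-level model of Zamani, Sadeghi and Skoglund [1], each letter of $U$ has its own limit on how far it may move the posterior of $X$.

For an invertible leakage matrix and vanishing $\chi^2$ budgets, it is shown in [1] that the two letters with the largest budgets suffice, and that one singular value determines the utility. Two letters carry at most one bit, so this solution cannot describe any substantial disclosure. We ask how much can be disclosed in general, how the letters should be used, and how well this can be done efficiently.

### A. Related works

Point-wise $\chi^2$ and $\ell_1$ criteria with a common budget were introduced in [2] and [3], and were extended to unequal budgets in [1]. The $\alpha$-lift criterion with $\chi^2$-utility is treated in [4]. The solutions in these works require budgets that are small in terms of the source. Under perfect privacy, a utility of at least $H(Y)-\log\operatorname{rank}P_{X|Y}$ is obtained in [5]. Bounds on related trade-offs in terms of singular values appear in [6], [7]. The privacy funnel is shown in [8] to be NP-hard to approximate within an inverse-polynomial additive error.

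Our converse for general sources uses collision probabilities, as in privacy amplification [9] and Rényi resolvability [10]. A loss that is logarithmic in the information also occurs in the strong functional representation lemma [11].

Our rounding procedure combines the counting argument for assignment problems [12] with the spectral step of discrepancy walks [13]. Eigenvalue tails play a similar role in positive-weight quadrature [14], [15], where one sparse measure is sought. Here the whole prior must be decomposed, with a separate constraint on each part. Our hardness proofs use the 2-to-2 games theorem [16], [17] and long-code tests in the style of [18].

### B. Contributions

The results are divided into three parts.

*1) General leakage matrix.* Theorem 1 places the optimal utility of every instance within a logarithmic gap of a convex program. The main tool, Proposition 1, makes a mechanism more informative while controlling the leakage of each letter separately.

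*2) Computational limits.* Theorem 2 identifies the best accuracy attainable in polynomial time, including its leading constant. With equal budgets this accuracy does not depend on $K$. With only two distinct budgets it grows like $\log\log K$.

*3) Given singular values.* Theorem 2 also rules out an efficiently computable formula that is accurate within a constant factor on every instance. Theorem 3 gives such a formula for the worst source with a given spectrum and min-entropy. It covers the regime of [1], perfect privacy, and large budgets.

## II. System Model and Problem Formulation

The alphabets are finite, the marginals are positive, and logarithms are natural. Write $p_y=P_Y(y)$ and $[n]=\{1,\ldots,n\}$. Given $K\ge2$ and $\epsilon_1\ge\cdots\ge\epsilon_K\ge0$, the problem is

$$
g=\max\big\{I(U;Y):\ X-Y-U,\ \ U\in[K],\ \ \chi^2(P_{X|U=u}\|P_X)\le\epsilon_u^2\ \text{ whenever }P_U(u)>0\big\}.\tag{1}
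$$

Let $[\sqrt{P_X}]$ be the diagonal matrix with entries $\sqrt{P_X(x)}$, and define

$$
a_y=[\sqrt{P_X}]^{-1}(P_{X|Y=y}-P_X),\qquad z(Q)=\sum_yQ_ya_y .
$$

A posterior $Q$ on $\mathcal Y$ has leakage $\|z(Q)\|^2$. We have $z(p)=0$ and $\|z(Q)\|^2\le\chi^2(Q\|p)$.

A *mechanism* is a nonnegative matrix $b_{yu}=P_{YU}(y,u)$ with row sums $p_y$. Its letter probabilities are $\pi_u=\sum_yb_{yu}$, and its posteriors are $Q^u_y=b_{yu}/\pi_u$. It is *feasible* if

$$
\Big\|\sum_yb_{yu}a_y\Big\|\le\epsilon_u\pi_u\qquad\text{for all }u.\tag{2}
$$

Its utility is $\sum_u\pi_uD(Q^u\|p)$. We use the standard bounds

$$
D(Q\|p)\le\log\big(1+\chi^2(Q\|p)\big),\qquad D(Q^u\|p)\le\log(1/\pi_u).\tag{3}
$$

By the second bound, $n$ letters of total probability $\pi$ contribute at most $\pi\log(n/\pi)$ to the utility.

The *singular values of the source* are the square roots of the eigenvalues of $\Sigma=\sum_yp_ya_ya_y^T$, in decreasing order and padded with zeros. They are the singular values of $[\sqrt{P_X}]^{-1}P_{X|Y}[\sqrt{P_Y}]$ with the trivial value $1$ removed. When this matrix is invertible, its inverse is the matrix $W$ of [1].

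**Remark 1.** The square in (1) follows [2] and the perturbation analysis of [1]. In this normalization, the result of [1] reads $g\simeq\frac12\epsilon_1\epsilon_2\sigma_{\max}^2(W)$.

**Remark 2.** Statements about computing the value $g$ refer to the Turing model, with $P_{XY}$ and the $\epsilon_u^2$ rational. Our mechanisms are constructed by at most one convex program and polynomially many linear-algebra steps over the reals. We do not track bit precision in these steps.

## III. Main Results

### A. Sharpening a mechanism

The next result pushes each posterior entry toward zero or toward a prescribed cap $T_{yu}$.

**Proposition 1.** *Let $b$ be a mechanism with all $\pi_u>0$. Let $\mathcal S\subseteq\mathbb R^{|\mathcal X|}$ be a subspace of dimension at most $m$, and let $\bar a_y$ be the projection of $a_y$ onto $\mathcal S^\perp$. Let $0<T_{yu}\le1/(m+2)$. Then one can construct a mechanism with the same letter probabilities, whose posteriors $\hat Q^u$ and utility $\hat I$ satisfy*

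$$
\|z(\hat Q^u)\|^2\le\|z(Q^u)\|^2+4\sum_yQ^u_yT_{yu}\|\bar a_y\|^2\qquad\text{for every }u,\tag{4}
$$

$$
\hat I\ge\sum_{y,u}b_{yu}\rho_{yu}-2,\qquad\text{where }\rho_{yu}=\log\min\Big\{\frac1{\pi_u},\frac{T_{yu}}{p_y}\Big\}.\tag{5}
$$

*Proof.* For this proof, order the letters so that $\pi_1\ge\pi_2\ge\cdots$. Define

$$
F_u(Q)=\|z(Q)\|^2+4\sum_yQ_y(T_{yu}-Q_y)^+\|\bar a_y\|^2 .
$$

We modify the mechanism in steps that increase no $F_u(Q^u)$ and do not decrease $\sum b_{yu}\rho_{yu}$.

Call a pair $(y,u)$ *free* if $0<Q^u_y<T_{yu}$. Let $E_j$ be the set of free pairs $(y,u)$ with $u\le j$ whose row $y$ contains at least two free pairs among the first $j$ letters. Suppose that $n=|E_j|>4(m+2)j$ for some $j$. We seek a nonzero array $(v^u_y)$, supported on $E_j$, with three properties.

1. For every $y$, $\sum_u\pi_uv^u_y=0$. These are at most $n/2$ linear equations.
2. For every $u\le j$, we have $\sum_yv^u_y=0$ and $z(v^u)\perp\mathcal S$, and the derivative of $F_u$ at $Q^u$ along $v^u$ vanishes. These are at most $(m+2)j$ equations.
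3. For every $u\le j$, $\|\sum_yv_y^u\bar a_y\|^2\le4\sum_y(v_y^u)^2\|\bar a_y\|^2$.

For the third property, suppose letter $u$ has $n_u$ pairs in $E_j$. Consider the Gram matrix of the corresponding unit vectors $\bar a_y/\|\bar a_y\|$, omitting those with $\bar a_y=0$. Its trace is at most $n_u$, so at most $n_u/4$ eigenvalues exceed $4$. The property holds when $(v^u_y\|\bar a_y\|)_y$ is orthogonal to their eigenvectors. Over all letters, this requires at most $n/4$ equations.

There are fewer than $n$ equations in total, so $v$ exists. As long as the entries in $E_j$ stay in $[0,T_{yu}]$, the vectors $Q^u+\theta v^u$ are the posteriors of a mechanism with the same $\pi$, and

$$
F_u(Q^u+\theta v^u)=F_u(Q^u)+\theta^2\Big(\Big\|\sum_yv_y^u\bar a_y\Big\|^2-4\sum_y(v^u_y)^2\|\bar a_y\|^2\Big)\le F_u(Q^u).
$$

Choose the sign of $\theta$ so that the linear function $\sum b_{yu}\rho_{yu}$ does not decrease, and move until some pair ceases to be free. Pairs that are not free never move. After at most $K|\mathcal Y|$ steps we reach a mechanism $\hat b$ with $|E_j|\le4(m+2)j$ for all $j$. Since $\|z(\hat Q^u)\|^2\le F_u(\hat Q^u)\le F_u(Q^u)$, inequality (4) holds.

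For (5), it suffices to bound

$$
\sum_{y,u}\hat b_{yu}\rho_{yu}-\hat I=\sum_{y,u}\hat b_{yu}\Big(\rho_{yu}-\log\frac{\hat Q^u_y}{p_y}\Big).
$$

Pairs that are not free contribute at most zero. The first free pair in row $y$ contributes at most $\hat b_{yu}\log(p_y/\hat b_{yu})\le p_y/e$.

Every other free pair contributes at most $\pi_u\hat Q^u_y\log(T_{yu}/\hat Q_y^u)\le\pi_u/(e(m+2))$. Those with $u\le j$ lie in $E_j$, so there are at most $4(m+2)j$ of them. Since $\pi_u$ is nonincreasing, summation by parts bounds their total contribution by $4/e$. The whole sum is therefore at most $5/e<2$. ∎

Letters of probability zero are omitted whenever Proposition 1 is applied.

### B. General $P_{X|Y}$

Put

$$
t_{yu}=\min\Big\{1,\frac{1+\epsilon_u^2}{1+\|a_y\|^2}\Big\}.
$$

Since $p_y(1+\|a_y\|^2)=\sum_xP(x|y)P(y|x)\le1$, we have $t_{yu}\ge p_y$. Define

$$
\Phi=\max_{b,c}\ \sum_{y,u}b_{yu}\log\frac{c_{yu}}{b_{yu}},\tag{6}
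$$

where $b$ ranges over the feasible mechanisms and $c\ge0$ satisfies

$$
\sum_yc_{yu}\le1,\qquad\sum_y\frac{p_y}{t_{yu}}c_{yu}\le2\pi_u\qquad\text{for all }u.\tag{7}
$$

The objective is jointly concave, and the constraints (2) and (7) are convex. For positive budgets, $b_{yu}=p_y/K$ with a small constant $c$ is strictly feasible, and the ellipsoid method computes $\Phi$ to any fixed accuracy in polynomial time.

We also use the quantity

$$
J(b)=\sum_{y,u}b_{yu}\log\min\Big\{\frac1{\pi_u},\frac{t_{yu}}{p_y}\Big\},
$$

all of whose terms are nonnegative.

**Lemma 1.** *We have $g\le\Phi\le\log K$. For any mechanism $b$ and any $c\ge0$ satisfying (7), the objective in (6) is at most $J(b)+\log3$.*

*Proof.* Let $b$ be feasible. Dropping nonnegative cross terms gives

$$
1+\epsilon_u^2\ge\sum_x\frac{\big(\sum_yQ^u_yP(x|y)\big)^2}{P_X(x)}\ge\sum_y(Q_y^u)^2(1+\|a_y\|^2).
$$

Together with $\sum_y(Q^u_y)^2\le1$, this yields $\sum_y(Q^u_y)^2/t_{yu}\le2$. Hence $c_{yu}=P(y|u)P(u|y)$ satisfies (7). For this choice the objective equals $I(U;Y)$, so $g\le\Phi$.

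By Jensen's inequality, the objective is always at most $\log\sum c_{yu}\le\log K$. Also by Jensen's inequality, it exceeds $J(b)$ by at most

$$
\log\sum_{y,u}c_{yu}\Big(\pi_u+\frac{p_y}{t_{yu}}\Big)\le\log3.\qquad∎
$$

Combining Lemma 1 and Proposition 1 gives the first main result.

**Theorem 1.** *Let $R=\min\{1+\epsilon_K^{-2},\ \operatorname{rank}P_{X|Y}\}$. For every source and every budget sequence,*

$$
\Phi-\log R-\log(1+\Phi)-6\ \le\ g\ \le\ \Phi .
$$

*The lower bound is achieved by mixing an optimizer of (6) with the prior and sharpening the result.*

*Proof.* Let $(b,c)$ be optimal. Put $\delta=1/(1+\Phi)$ and

$$
b'_{yu}=(1-\delta)b_{yu}+\delta p_y\pi_u.\tag{8}
$$

This mechanism has the same letter probabilities, and letter $u$ leaks at most $(1-\delta)\epsilon_u^2$. By Lemma 1,

$$
J(b')\ge(1-\delta)J(b)\ge\Phi-1-\log3 .
$$

Apply Proposition 1 to $b'$ with $T_{yu}=\delta t_{yu}/(4R)$.

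If $R=1+\epsilon_K^{-2}$, take $m=0$. The added leakage in (4) is at most $\delta(1+\epsilon_u^2)/R\le\delta\epsilon_u^2$. Otherwise take $\mathcal S$ to be the span of the $a_y$, which has dimension $m=R-1$. Then no leakage is added.

In both cases the result is feasible. Its utility is at least $J(b')-\log(4R/\delta)-2$, and $3+\log12<6$. ∎

**Remark 3.** For equal budgets the mixing step is unnecessary. Write $t_y=t_{yu}$ and $\Phi_0=\sum_yp_y\log\min\{K,t_y/p_y\}$. Jensen's inequality and (7) give $g\le\Phi\le\Phi_0+\log3$. Sharpening $b_{yu}=p_y/K$ with $T_{yu}=t_y/(4R)$ gives $g\ge\Phi_0-\log(4R)-2$.

For unequal budgets, the loss $\log(1/\delta)$ need only be paid on letters that have little unused budget. The next result bounds their total probability.

**Proposition 2.** *Fix $\epsilon>0$. If $\epsilon_K\ge\epsilon$ and $h=\log\log K\ge2$, then*

$$
g\ge\Phi-\frac{h}{1+\epsilon^2}-2\log h-O_\epsilon(1).
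$$

*Proof.* Let $(b,c)$ be optimal. Group $0$ consists of the letters with $1+\epsilon_u^2\le h$. For $i\ge1$, group $i$ consists of those with $2^{i-1}h<1+\epsilon_u^2\le2^ih$. Let $w_i$ be the probability of group $i$.

Call group $0$ *wide* if $w_0\ge(1+1/h)/(1+\epsilon^2)$. Call group $i\ge1$ wide if $w_i\ge4/(2^ih)$. The groups that are not wide have total probability at most $1/(1+\epsilon^2)+5/h$.

In each wide group $i$, increase $t_{yu}$ to the common value $\min\{1,2^ih/(1+\|a_y\|^2)\}$. Then replace the columns of $b$, and those of $c$, by their averages over the group. This preserves (7), and by concavity it does not decrease the objective. The last step of Lemma 1 therefore gives $J(b)\ge\Phi-\log3$ for the new $b$ and $t$.

The letters of a wide group now share a posterior $Q\le p/w_i$, so $1+\|z(Q)\|^2\le1/w_i$. Their unused budget is at least $(1+\epsilon^2)/(h+1)$ if $i=0$, and at least $2^ih/4$ if $i\ge1$. In both cases it is at least $2^i/(2h)$.

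Apply (8) with $\delta=1/(1+\log K)$. Then apply Proposition 1 with $m=0$ and

$$
T_{yu}=\frac{t_{yu}}{8h^2}\ \text{ in wide groups},\qquad T_{yu}=\frac{\delta\,t_{yu}}{4(1+\epsilon^{-2})}\ \text{ elsewhere}.
$$

The added leakage is at most $2^i/(2h)$ in wide group $i$, and at most $\delta\epsilon_u^2$ elsewhere. The result is therefore feasible. By (5), its utility is at least

$$
\Phi-3-\log3-\log(8h^2)-\Big(\frac1{1+\epsilon^2}+\frac5h\Big)\log\big(4(1+\epsilon^{-2})(1+\log K)\big).\qquad∎
$$

### C. Computational limits

A *2-to-2 game* consists of a bipartite graph, a probability distribution on its edges, and a label set $[2M]$. Each edge $e=(v,v')$ carries two partitions $(A_1,\ldots,A_M)$ and $(A'_1,\ldots,A'_M)$ of the labels into pairs. A labeling satisfies $e$ if, for some $i$, the label of $v$ lies in $A_i$ and the label of $v'$ lies in $A'_i$.

We use the following theorem [16], [17]. *For every $\eta>0$ there is an $M$ for which it is NP-hard to distinguish games where some labeling satisfies edges of probability at least $1-\eta$ from games where every labeling satisfies edges of probability at most $\eta$.* The 2-to-1 formulation gives this form after the labels on the smaller side are duplicated.

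**Lemma 2.** *There is an absolute constant $C_0$ with the following property. For every even $k\ge4$, $\Lambda\ge1$ and $\eta_0>0$, there is a polynomial-time map from 3SAT formulas to sources $P_{XY}$ such that:*

- *(Yes) If the formula is satisfiable, some function $U_0$ of $Y$ is uniform on $[k]$, and each of its letters leaks at most $\eta_0$.*
- *(No) Otherwise, every distribution $Q\le\Lambda p$ satisfies $D(Q\|p)\le C_0+\log(1+k\|z(Q)\|^2)$.*

*Proof.* Reduce to a game with $\eta\le\min\{\eta_0,k^{-2}\Lambda^{-6}\}$. The useful data is $Y=(v,\xi)$, where $v$ is a random endpoint of a random edge and $\xi$ is uniform on $[k]^{2M}$. The pair $(X,Y)$ is generated by one of two tests. Each is chosen with probability $1/2$, and $X$ records the choice.

*Test 1.* Draw $v$. Draw strings $\xi^1,\ldots,\xi^k$ so that, independently for each label $\alpha$, the tuple $(\xi^1_\alpha,\ldots,\xi^k_\alpha)$ is a uniform permutation of $[k]$. Let $X=(v,\xi^1,\ldots,\xi^k)$, and let $Y=(v,\xi^j)$ for a uniform $j$.

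*Test 2.* Draw an edge $e=(v,v')$ and independent uniform $k/2$-subsets $S_1,\ldots,S_M$ of $[k]$. Let $X=(e,S_1,\ldots,S_M)$. With probability $1/2$, let $Y=(v,\xi)$, where independently in each pair $A_i$ one randomly chosen coordinate of $\xi$ is uniform on $S_i$ and the other is uniform on $[k]$. Otherwise do the same with $v'$, $A_i'$ and $[k]\setminus S_i$.

Both tests give $Y$ the stated marginal. If $\ell=Q/p$, the leakage of $Q$ is

$$
x=\mathbb E\big(\mathbb E[\ell(Y)|X]-1\big)^2 .
$$

*Yes case.* Let $U_0$ be the coordinate of $\xi$ indexed by the label of the vertex. Each letter has $\mathbb E[\ell|X]=1$ in Test 1 and on every satisfied edge in Test 2. On the other edges this expectation lies in $[1/2,3/2]$. Hence $x\le\eta$.

*No case.* Let $0\le\ell\le\Lambda$. Norms below are $L^2$ norms under uniform measures, and all implied constants are absolute. Write the orthogonal decomposition

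$$
\ell(v,\xi)=\mu_v+\sum_\alpha\phi_{v,\alpha}(\xi_\alpha)+r_v(\xi),
$$

where each $\phi_{v,\alpha}$ has mean zero and $r_v$ collects the terms of degree at least two. Since $\mu_v+\phi_{v,\alpha}$ is a conditional expectation of $\ell$, we have $\phi_{v,\alpha}\ge-\mu_v$.

In Test 1, two distinct strings have coordinate-wise correlation $-1/(k-1)$. Averaging over the $k$ strings therefore keeps different degrees orthogonal, and multiplies the squared norm of the degree-$d$ part by

$$
\frac1k\Big(1+(k-1)\Big(\frac{-1}{k-1}\Big)^d\Big).
$$

This factor is zero for $d=1$ and at least $1/(2k)$ for $d\ge2$. Consequently,

$$
\mathbb E(\mu_v-1)^2\le2x,\qquad\mathbb E\|r_v\|^2\le4kx.\tag{9}
$$

For Test 2, put

$$
\Delta_{e,i}=\sum_{\alpha\in A_i}\phi_{v,\alpha}-\sum_{\alpha\in A'_i}\phi_{v',\alpha}.
$$

The degree-one terms contribute one quarter of $\sum_i(\text{mean of }\Delta_{e,i}\text{ over }S_i)$ to $\mathbb E[\ell|X]$. The mean of a centered function $f$ over a random half of $[k]$ has variance $\|f\|^2/(k-1)$. So this contribution has second moment $\mathbb E\sum_i\|\Delta_{e,i}\|^2/(16(k-1))$.

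By the same variance formula and data processing, the maximal correlation between $S_i$ and the corresponding pair of coordinates is at most $(k-1)^{-1/2}$. The maximal correlation of a collection of independent pairs is the largest of their maximal correlations [19]. Conditioning on the edge and the endpoint, we find that the terms $r_v$ contribute a second moment of at most $\mathbb E\|r_v\|^2/(k-1)$. The triangle inequality and (9) now give

$$
\mathbb E\sum_i\|\Delta_{e,i}\|^2=O(kx).\tag{10}
$$

Give each vertex the list $\{\alpha:\max\phi_{v,\alpha}>1\}$. Since $\sum_\alpha\|\phi_{v,\alpha}\|^2\le\Lambda^2$, a list has at most $k\Lambda^2$ members. Call an edge *matched* if some choice of labels from its two lists satisfies it. Choosing labels at random from the lists shows that matched edges have probability at most $\eta k^2\Lambda^4\le\Lambda^{-2}$.

Let $s_{v,\alpha}=(\phi_{v,\alpha}-2-\mu_v)^+$. We claim that on an unmatched edge, $s_{v,\alpha}\le|\Delta_{e,i}|$ pointwise for $\alpha\in A_i$, and likewise at $v'$. If $\alpha$ is not listed, then $s_{v,\alpha}=0$. If it is listed, both functions indexed by $A_i'$ are at most $1$, and the other function indexed by $A_i$ is at least $-\mu_v$. Thus $\Delta_{e,i}\ge\phi_{v,\alpha}-2-\mu_v$, which proves the claim. With (10), we obtain

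$$
\mathbb E\sum_\alpha\|s_{v,\alpha}\|^2\le2\,\mathbb E\sum_i\|\Delta_{e,i}\|^2+1=O(1+kx).\tag{11}
$$

Now write $\ell(v,\cdot)=\mu_v+Z_v+r'_v$, where

$$
Z_v=\sum_\alpha\big(\phi_{v,\alpha}-s_{v,\alpha}+\mathbb Es_{v,\alpha}\big)(\xi_\alpha).
$$

By (9) and (11), $\mathbb E\|r_v'\|^2=O(1+kx)$. For fixed $v$, the summands of $Z_v$ are independent, centered, and bounded by $2+2\mu_v$.

Let $\sigma=\|Z_v\|$. If $\sigma\ge2+2\mu_v$, then $\mathbb EZ_v^4\le4\sigma^4$, and Hölder's inequality gives $\mathbb E|Z_v|\ge\sigma/2$. On the other hand, $\ell\ge0$ implies

$$
\mathbb E|Z_v|=2\,\mathbb E(-Z_v)^+\le2\mu_v+2\|r'_v\| .
$$

In all cases, then, $\sigma\le2+4\mu_v+4\|r_v'\|$. Averaging over $v$ gives $\mathbb E\ell^2=O(1+kx)$, and (3) completes the proof. ∎

We next embed this source in a larger one, in which the budget is already needed for another purpose. Spending even a small part of it on the embedded source is then expensive.

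**Proposition 3.** *Fix rational numbers $\epsilon^2>0$ and $0<q<1/(1+\epsilon^2)$. For every large $K$ there are a number $g_0$ and a budget sequence with two distinct values, both at least $\epsilon$, for which it is NP-hard to distinguish*

$$
g\ge g_0+q\log\log K-O(1)\qquad\text{from}\qquad g\le g_0+O(1).
$$

*The implied constants depend only on $\epsilon$ and $q$.*

*Proof.* Put

$$
\psi(w)=\frac{(w-q)^2}{q(1-q)},\qquad w_*=q+\epsilon\sqrt{q(1-q)},\qquad\kappa=w_*\psi'(w_*).
$$

Then $\psi(w_*)=\epsilon^2$, and the assumption on $q$ gives $q<w_*<1$. Fix an integer $j\ge1/w_*$. Let $k$ be the largest even integer such that $n=\lceil e^{\kappa k}\rceil$ satisfies $n+kn^j\le K$. Then $\log k=\log\log K-O(1)$.

Take $(X_0,Y_0)$ from Lemma 2 with $\Lambda=K^2$ and $\eta_0=q/n$. Let $B$ be a bit with $P(B=1)=q$, included in both $X$ and $Y$. The remaining components are as follows.

- If $B=0$, then $X=Y$ is uniform on $[n]$.
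- If $B=1$, then $X=X_0$ and $Y=(Y_0,Z)$, where $Z$ is independent and uniform on $[n^j]$.

The first $n$ letters are *high*, with $\epsilon_u^2=n/(1-q)$. The others are *low*, with $\epsilon_u^2=\epsilon^2+1/n$. Set

$$
g_0=\big(1+q(j-1/w_*)\big)\log n .
$$

Suppose a letter has $P(B=1|u)=w$, and has conditional leakages $x_0$ and $x_1$ given $B=0$ and $B=1$. Its leakage is

$$
\psi(w)+\frac{(1-w)^2x_0}{1-q}+\frac{w^2x_1}{q}.\tag{12}
$$

*Yes case.* When $B=1$, release $(U_0,Z)$ using $kn^j$ low letters. From the event $B=0$, send total probability $q/w_*-q$ uniformly to these letters, independently of the value in $[n]$. On the rest of that event, release $Y$ using the high letters.

Each low letter in use has $w=w_*$, $x_0=0$ and $x_1\le q/n$. So the mechanism is feasible by (12). Its utility is at least $I(U;Y|B)=g_0+q\log k$.

*No case.* Consider any feasible mechanism. If the high letters have probability $\pi_H$, they contribute at most $\pi_H\log n+1$.

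For a low letter, let $D_1$ be the divergence of the posterior of $Y_0$, given $B=1$, from its prior. The divergence of the posterior of $B$ is $O(1)$. By (12), $(1-w)^2(1+x_0)=O(1)$, so $(1-w)\log(1+x_0)=O(1)$. The chain rule therefore gives

$$
D(Q^u\|p)\le wj\log n+wD_1+O(1).
$$

Bounding $\psi$ below by its tangent at $w_*$ in (12) gives $1\ge w/w_*+(w^2x_1-1/n)/\kappa$. Since $\log n\ge\kappa k$, it follows that

$$
D(Q^u\|p)\le\log n+w(j-1/w_*)\log n+\big(wD_1-kw^2x_1\big)+O(1).\tag{13}
$$

If $P(u|B=1)\ge K^{-2}$, then Lemma 2 applies and gives

$$
wD_1\le C_0+w\log\frac{1+kw^2x_1}{w^2}\le C_0+1+kw^2x_1 .
$$

For the remaining low letters, (3) gives $\sum\pi_uwD_1\le K\cdot K^{-2}\log K^2\le1$. Finally, $\sum\pi_uw\le q$ over all low letters. Averaging (13) and adding the high letters gives $I(U;Y)\le g_0+O(1)$. ∎

We say that an algorithm *locates $g$ within $\Delta$* if it outputs an interval of length $\Delta$ that contains $g$.

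**Theorem 2.** *Fix a rational $\epsilon^2>0$, and assume $\mathrm P\ne\mathrm{NP}$.*

1. *When all $\epsilon_u\ge\epsilon$, the best accuracy within which $g$ can be located in polynomial time is*
$$
(1+o(1))\,\frac{\log\log K}{1+\epsilon^2}\qquad(K\to\infty).
$$
*The lower bound already holds for two distinct budget values.*
2. *When all $\epsilon_u=\epsilon\le1/2$ and $K$ is part of the input, the best accuracy is $\log\epsilon^{-2}+O(1)$, with an absolute implied constant.*

*Moreover, when the budgets are part of the input, $g$ cannot be approximated within any constant factor in polynomial time.*

*Proof.* The first statement follows from Lemma 1 and Propositions 2 and 3, letting $q$ approach $1/(1+\epsilon^2)$.

In the second statement, the upper bound is Remark 3. For the lower bound, use Lemma 2 with $K=k$ equal to the largest even integer not exceeding $\epsilon^{-2}$, with $\Lambda=K^2$, and with $\eta_0=\epsilon^2$.

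In the Yes case, $g=\log k$. In the No case, each letter with $\pi_u\ge K^{-2}$ has divergence at most $C_0+\log2$. The other letters contribute at most $1$ in total, so $g\le C_0+2$. This proves the second statement. Letting $\epsilon$ decrease proves the last one. ∎

### D. Leakage matrices with given singular values

The additive bounds above say little when the budgets are very small. We now determine what the singular values guarantee, with no restriction on the budgets.

Fix an integer $N\ge2$ and numbers $1\ge\lambda_1\ge\cdots\ge\lambda_{N-1}\ge0$. Call a source *admissible* if $\max_yp_y\le1/N$ and its $i$-th singular value is at most $\lambda_i$ for each $i<N$. Let $G$ be the infimum of $g$ over the admissible sources. Define

$$
L(k)=\frac kN\sum_{i=\lceil N/k\rceil}^{N-1}\lambda_i^2,\qquad k^*=\max\big\{k\in[\min(K,N)]:\ L(k)\le\epsilon_k^2\big\},
$$

$$
\beta=\max_{1\le d<N}\ \min\Big\{\sqrt{\tfrac dN},\frac{\epsilon_1}{\lambda_{N-d}}\Big\}\min\Big\{\sqrt{\tfrac dN},\frac{\epsilon_2}{\lambda_{N-d}}\Big\},\qquad\Psi=\beta+\log k^*.
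$$

A ratio with zero denominator is read as $+\infty$. Note that $L(1)=0$, that $L$ is nondecreasing, and that $\beta<1$.

**Proposition 4.** *Every admissible source satisfies $g\ge\frac38\beta$ and $g\ge\log k^*-4.1$.*

*Proof.* For the first bound, fix $d$ and put $m=N-d$. Consider the polytope of vectors $f\in[-1,1]^{\mathcal Y}$ such that $\sum p_yf_y=0$ and $\sum p_yf_ya_y$ is orthogonal to the first $m-1$ eigenvectors of $\Sigma$. A vertex $f$ has at most $m$ coordinates different from $\pm1$. Hence $\sum p_yf_y^2\ge d/N$.

Rescale $f$ so that $\sum p_yf_y^2=1$. Then $|f_y|\le\sqrt{N/d}$ and $\|\sum p_yf_ya_y\|\le\lambda_m$.

Let $\tau_i=\min\{\sqrt{d/N},\epsilon_i/\lambda_m\}$ for $i=1,2$. We may assume $\tau_2>0$. As in [1], use the posteriors $p_y(1+\tau_1f_y)$ and $p_y(1-\tau_2f_y)$, with probabilities proportional to $\tau_2$ and $\tau_1$. This mechanism is feasible. Since $(1+s)\log(1+s)-s\ge\frac38s^2$ for $|s|\le1$, its utility is at least $\frac38\tau_1\tau_2$.

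For the second bound, repeatedly merge the two least likely symbols of $Y$ until $N$ remain. Each then has probability at most $2/N$. Merging replaces $a_Y$ by a conditional expectation, so no singular value increases, and at most $N-1$ are nonzero.

Let $k=k^*$ and $m=\lceil N/k\rceil-1$. Apply Proposition 1 to the merged source, with $b_{yu}=p_y/k$ on the first $k$ letters. Let $\mathcal S$ be spanned by the first $m$ eigenvectors of its matrix $\Sigma$, and let $T_{yu}=k/(4N)$. This cap is allowed because $m+2\le3N/k$.

By (4), each letter leaks at most $L(k)\le\epsilon_k^2$. By (5), the utility is at least $\log(k/8)-2$. ∎

**Proposition 5.** *There is a source with $Y$ uniform on $N$ symbols, a symmetric $N\times N$ leakage matrix, and singular values exactly $\lambda_1,\ldots,\lambda_{N-1}$, with the following property. For every budget sequence, $g\le\log k^*+\frac32$, and if $\beta<\frac12$ then $g\le9\beta$.*

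*Proof.* Start from the partition of $[N]$ into singletons, and repeatedly merge two smallest cells. Let $\Pi_m$ be the matrix that averages over the cells when $m$ cells remain. By induction, the largest cell is at most twice the smallest, so it has size at most $2N/m$.

With $\lambda_0=1$ and $\lambda_N=0$, define

$$
P_{X|Y}=\sum_{m=1}^N(\lambda_{m-1}-\lambda_m)\Pi_m=\Pi_1+\sum_{i=1}^{N-1}\lambda_i(\Pi_{i+1}-\Pi_i).
$$

This matrix is symmetric and stochastic. The differences $\Pi_{i+1}-\Pi_i$ are mutually orthogonal projections of rank one, so the singular values are as stated.

For a posterior $Q$, put $D=D(Q\|p)$ and $V_m=\chi^2(\Pi_mQ\|p)$. Then

$$
\|z(Q)\|^2=\sum_{i=1}^{N-1}\lambda_i^2(V_{i+1}-V_i)=\sum_{m=1}^N(\lambda_{m-1}^2-\lambda_m^2)V_m.\tag{14}
$$

The chain rule over the cells $A$ of the $m$-cell partition gives

$$
D\le\log(1+V_m)+\sum_AQ(A)\log|A|.\tag{15}
$$

*The additive bound.* If $D\ge\log(2k)$, then (15) gives $V_m\ge(mk/N-1)^+$ for every $m$. Substituting in (14) gives $\|z(Q)\|^2\ge L(k)$.

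The claim is immediate if $k^*=\min(K,N)$. Otherwise $L(k^*+1)>\epsilon_{k^*+1}^2$, so every letter $u>k^*$ has $D<\log(2k^*+2)\le\log(4k^*)$. If the first $k^*$ letters have probability $\pi$, then

$$
I(U;Y)\le\pi\log\frac{k^*}\pi+(1-\pi)\log(4k^*)\le\log k^*+\log4+\frac1{4e}<\log k^*+\frac32 .
$$

*The multiplicative bound.* Let $d_0=\lceil N/2\rceil$, $\gamma_d=1/\lambda_{N-d}$ and $s=\|z(Q)\|$. For $d\le d_0$, the partition with $N-d+1$ cells consists of $d-1$ pairs and some singletons. By (14), $V=V_{N-d+1}\le s^2\gamma_d^2$.

The pairs have prior probability $\omega=2(d-1)/N$. By the Cauchy–Schwarz inequality, their posterior probability is at most $\omega+\sqrt{\omega V}\le(3\omega+V)/2$. Thus (15) yields

$$
D\le\frac32s^2\gamma_d^2+\frac{3(d-1)}N\qquad\text{and}\qquad D\le s\gamma_d+\log2.\tag{16}
$$

Put $\theta(s)=\max_d\min\{d/N,s^2\gamma_d^2\}$. There are two cases.

- If $\theta(s)<1/2$, take the least $d$ with $d/N>\theta(s)$. Then $d\le d_0$, and both $s^2\gamma_d^2$ and $(d-1)/N$ are at most $\theta(s)$. Hence $D\le\frac92\theta(s)$.
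- If $\theta(s)\ge1/2$, then $s\gamma_{d_0}\ge1/\sqrt2$, since $\gamma_d$ is nonincreasing. Hence $D\le2s\gamma_{d_0}$.

Now let $\beta<1/2$. Take a feasible mechanism and put $s_u=\|z(Q^u)\|$. For $u\ge2$ we have $\theta(s_u)\le\beta$, so these letters together contribute at most $\frac92\beta$.

For the first letter, $s_1\le\epsilon_1$, and the identity $\sum_u\pi_uz(Q^u)=0$ gives $\pi_1s_1\le\epsilon_2$. These two inequalities imply $\pi_1\theta(s_1)\le\beta$. In the first case, this letter therefore contributes at most $\frac92\beta$.

In the second case, taking $d=d_0$ in the definition of $\beta$ gives

$$
\beta\ge\tfrac1{\sqrt2}\min\big\{\tfrac1{\sqrt2},\ \epsilon_2\gamma_{d_0}\big\}.
$$

Since $\beta<1/2$, we get $\epsilon_2\gamma_{d_0}\le\sqrt2\beta$. The first letter then contributes at most $2\sqrt2\beta$. In both cases the total is at most $9\beta$. ∎

Propositions 4 and 5 give the third main result.

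**Theorem 3.** *For every $N$, every spectrum and every budget sequence,*

$$
\max\Big\{\frac\Psi{60},\ \Psi-6\Big\}\ \le\ G\ \le\ \min\Big\{9\Psi,\ \Psi+\frac32\Big\}.
$$

*Proof.* The additive bounds follow directly from the two propositions. The bound $G\le9\Psi$ follows from Proposition 5, because $\log k^*+\frac32\le3\Psi$ when $\beta\ge\frac12$.

It remains to show $G\ge\Psi/60$. If $k^*=1$, then $G\ge\frac38\Psi$. If $k^*\ge2$, then $L(2)\le\epsilon_2^2$. Let $d=\lceil\lfloor N/2\rfloor/2\rceil$, so that $d\ge N/5$. The sum defining $L(2)$ has at least $d$ terms that are at least $\lambda_{N-d}^2$. Hence $\epsilon_2/\lambda_{N-d}\ge\sqrt{d/N}$, and so $\beta\ge1/5$. Proposition 4 now gives

$$
\Psi\le\beta+G+4.1\le G+21.5\,\beta\le60\,G.\qquad∎
$$

## IV. Discussions

### A. Hybrid case

Theorems 1 and 3 allow some letters to require perfect privacy. In Theorem 1, $R$ is then the rank of the leakage matrix, and the construction keeps those letters exactly private. Since $R\le|\mathcal X|$, the relative gap vanishes as the utility grows with the private alphabet fixed.

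If all budgets are zero, $K\ge N$, and the spectrum corresponds to rank $r$, then $\Psi=\log(N/r)+O(1)$. This agrees with the bound of [5].

### B. Range of the two-letter solution

Let $Y$ be uniform on $N$ symbols, and let $P_{X|Y}$ be invertible with singular values $\lambda_i$. When $\epsilon_1\le\lambda_{N-1}/\sqrt N$, we have $k^*=1$ and $\Psi=\epsilon_1\epsilon_2\sigma_{\max}^2(W)$. This is the formula of [1] up to its factor $1/2$.

For larger budgets, the maximum defining $\beta$ brings in further singular values. Two letters remain within a constant factor of $G$ as long as $k^*$ is bounded. Beyond that, about $k^*$ letters should be used. The definition of $k^*$ compares the $k$-th budget with the singular values from index $N/k$ onward.

### C. The $\ell_1$ criterion

Since $\|P-P'\|_1^2\le\chi^2(P\|P')$, all our mechanisms also satisfy the multi-level $\ell_1$ constraints of [1] with budgets $\epsilon_u$. Our converse and hardness results concern only the $\chi^2$ criterion.

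## V. Numerical Example

We first illustrate the gain from unequal budgets. Take the source in Proposition 3 with $(X_0,Y_0)$ constant, $q=\epsilon=1/2$, $j=3$ and $K=n+n^3$. Then $w_*=3/4$, and the two calculations in that proof give

$$
g=\tfrac{11}6\log n+O(1).
$$

Using only the high letters gives at most $\log n$. Imposing the low budget on all letters gives $\frac32\log n+O(1)$, by Remark 3. The mechanism attaining the coefficient $\frac{11}6$ uses one third of the event $B=0$ only to keep the low letters within their budget.

To illustrate Theorem 3, take $K=N=n^2$, $\lambda_i=1/i$ and $\epsilon_k=1/k$. The estimate

$$
\frac1n-\frac1{n^2}\le\sum_{i=n}^{n^2-1}\frac1{i^2}\le\frac1n
$$

gives $L(n)\le n^{-2}$ and $L(n+1)>(n+1)^{-2}$ for $n\ge2$. Hence $k^*=n$.

For $n=10^6$, every admissible source permits at least $9.7$ nats, and the source of Proposition 5 permits at most $15.4$ nats. A binary mechanism gives less than $0.7$ nats. The rank bound of [5] gives zero for that source.

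## VI. Conclusion

For every finite source and budget sequence, the multi-level $\chi^2$ trade-off is given by a convex program up to a logarithmic gap. For a fixed smallest budget $\epsilon^2$, unequal budgets cost $(1+o(1))\log\log K/(1+\epsilon^2)$ nats in polynomial-time accuracy. The utility guaranteed by a spectrum and a min-entropy is $\beta+\log k^*$, up to universal constants. It remains open to find the corresponding spectral formula for a prescribed non-uniform prior, and to treat the entry-wise budgets proposed in [1].
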